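# Normal Approximation for the Two-Way Partial AUC: A Berry–Esseen Bound and an Exact Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract**

The two-way partial AUC (pAUC) is the area under the ROC curve inside a window where the false positive rate (FPR) is at most $p_0$ and the true positive rate (TPR) is at least $q_0$. Its nonparametric estimator is known to be asymptotically normal for smooth distributions, a fixed window and proportional sample sizes. We remove all three conditions. For arbitrary continuous distributions, we prove a Berry–Esseen bound with an absolute constant, for both the standardized and the Studentized estimator. The bound also gives an exact criterion: when the distributions and the window vary with the sample sizes, subject to mild design conditions, the standardized empirical area is asymptotically standard normal if and only if the bound tends to zero. For fixed distributions, we find the limit law and characterize every polynomial rate of normal approximation up to the optimal root-$N$ rate.

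**Keywords**: ROC curve; Partial AUC; Trimmed Mann–Whitney statistic; Berry–Esseen bound; Studentization.

# 1 Introduction

A diagnostic test is useful only at thresholds where it misses few diseased subjects and raises few false alarms. Yang, Lu, Lyu and Hu (1) introduced the two-way pAUC to measure performance at such thresholds. Their main result, Theorem 4.1 of (1), is a central limit theorem for a trimmed Mann–Whitney estimator. It assumes that each of the two distribution functions is differentiable, and is twice differentiable with positive derivative at its trimming quantile. Wechsung and Konietschke (2) proved a multivariate version and bootstrap consistency, assuming continuous positive densities near both quantiles. Chaibub Neto et al. (3) showed how to compute the area from ordinary AUC and pAUC routines. The limit theorems in (1; 2) keep the distributions and the window fixed, and give neither an error bound nor a necessary condition. Yet the simulations in (1) show that accuracy deteriorates when the area is small.

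More is known for one sample. Stigler (4) proved that the trimmed mean is asymptotically normal exactly when its trimming quantiles are unique, and found the limit otherwise. Exact criteria for varying trimming levels appear in (5; 6), and Berry–Esseen bounds under density conditions in (7). Our edge condition is modelled on (5; 6), and our non-normal limit is the analogue of Stigler's. The two-way pAUC has an additional term, the interaction between two trimmed samples, which can be as large as the linear term even for a smooth ROC curve.

Here we bound the error of normal approximation by a single explicit quantity, without densities, unique quantiles or any relation between the sample sizes. We then show that this quantity must vanish for asymptotic normality to hold. Under the assumptions of (1), the error is $O(N^{-1/2})$, where $N$ is the total sample size. The upper bound uses an inequality of Chen and Shao (8). The main new steps are a distribution-free estimate of the interaction, and a proof that the estimator has a non-vanishing atom whenever this estimate is not negligible.

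Section 2 describes the geometry, and Section 3 defines the estimators. The theorems are in Section 4, followed by examples in Section 5 and a discussion in Section 6.

# 2 Graphical representation

The window is the rectangle $[0,p_0]\times[q_0,1]$ in the ROC plane. The curve divides it into a lower part, whose area $U$ is the two-way pAUC, and an upper part of area $V$. The following scenarios show how normality can fail.

**Scenario 1:** The curve runs along the bottom edge of the window. An upward fluctuation of the empirical curve adds area there, while a downward fluctuation removes none. The error is therefore a kinked function of the noise. The right edge behaves in the same way. We will measure this effect by the lengths over which the curve stays close to the two edges.

**Scenario 2:** The curve barely cuts the corner $(p_0,q_0)$. The region is then a small triangle, and the product of the errors in its two legs is no longer negligible. The empirical curve may also miss the window entirely, which gives the estimator an atom at zero.

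# 3 Methodology

## 3.1 Nonparametric Estimation

Let $X_1,\dots,X_m\sim F$ (diseased) and $Y_1,\dots,Y_n\sim G$ (non-diseased) be independent, with $F$ and $G$ continuous, and let $N=m+n$. Write $S_G=1-G$, and let $F_m,S_{G,n}$ be the empirical versions of $F,S_G$. For $p_0,q_0\in(0,1)$, put
$$a=1-q_0,\qquad b=p_0.$$
Define measures $\mu,\nu$, of total masses $a,b$, by
$$\mu(-\infty,x]=\min\{F(x),a\},\qquad \nu(y,\infty)=\min\{S_G(y),b\},$$
and define $\mu_m,\nu_n$ in the same way from $F_m,S_{G,n}$. The areas inside the window under the true and empirical ROC curves are
$$U=(\mu\otimes\nu)\{x>y\},\qquad \tilde U=(\mu_m\otimes\nu_n)\{x>y\},$$
and $V=ab-U$.

The estimator $\hat U$ of (1) counts the pairs with $X_i>Y_j$ among the $\lfloor am\rfloor$ smallest $X$'s and the $n-\lfloor(1-b)n\rfloor+1$ largest $Y$'s, and divides by $mn$. It equals $\tilde U$ for a window in which $a$ is lowered by at most $1/m$ and $b$ is raised by at most $2/n$. Hence
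$$|\hat U-\tilde U|\le 2(b/m+a/n).\tag{3.1}$$

Choose any $x_0,y_0$ with $F(x_0)=a$ and $S_G(y_0)=b$. Let $\varphi=(b-S_G)_+$ and $\psi=(a-F)_+$, and set
$$\sigma_3^2=\operatorname{Var}\varphi(X\wedge x_0),\qquad \sigma_4^2=\operatorname{Var}\psi(Y\vee y_0),\qquad s^2=\frac{\sigma_3^2}{m}+\frac{\sigma_4^2}{n}.$$
If $s>0$, then $y_0<x_0$, and $\sigma_3^2,\sigma_4^2$ are the variances in Theorem 4.1 of (1).

To estimate $s$, let $\hat x_0$ be the $\lceil am\rceil$-th smallest $X$ and $\hat y_0$ the $\lceil bn\rceil$-th largest $Y$. Put $\varphi_n=(b-S_{G,n})_+$ and $\psi_m=(a-F_m)_+$. Let $\hat\sigma_3^2,\hat\sigma_4^2$ be the sample variances, with divisors $m,n$, of the scores $\varphi_n(X_i\wedge\hat x_0)$ and $\psi_m(Y_j\vee\hat y_0)$. Set $\hat s^2=\hat\sigma_3^2/m+\hat\sigma_4^2/n$. A ratio $z/0$ is read as $-\infty$, $0$ or $+\infty$ according to the sign of $z$.

**Remark 3.1.** *Distributions with atoms reduce to this setting by opening each atom into an interval. Spreading the tied $X$'s over its left half and the tied $Y$'s over its right half leaves $U$ and $\tilde U$ unchanged. Spreading both uniformly over the whole interval is random tie-breaking, whose target is the area under the linearly interpolated ROC curve.*

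## 3.2 Error Measures

Let $\xi_1,\dots,\xi_N$ be the centered versions of $\varphi(X_i\wedge x_0)/(ms)$, $i\le m$, and $\psi(Y_j\vee y_0)/(ns)$, $j\le n$. Then $\sum\mathbb E\xi_i^2=1$. Define
$$L=\Big\{\sum_i\mathbb E\min(\xi_i^2,\xi_i^4)\Big\}^{1/2},\qquad \delta=\frac1s\sqrt{\frac{V}{mn}}.$$
The condition $L\to0$ is Lindeberg's, and $\delta$ controls the interaction seen in Scenario 2.

The contact lengths of Scenario 1 are
$$\ell_1(t)=\nu\{y:|F(y)-a|\le t\},\qquad \ell_2(t)=\mu\{x:|S_G(x)-b|\le t\}.$$
Thus $\ell_1(t)$ is the length of the set of FPR values in $[0,p_0]$ where the curve is within $t$ of height $q_0$, and $\ell_2(t)$ is its counterpart for the right edge. With $\tau_1^2=a(1-a)/m$ and $\tau_2^2=b(1-b)/n$, put
$$\kappa(t)=\frac{\tau_1\ell_1(t\tau_1)+\tau_2\ell_2(t\tau_2)}{s},\qquad \omega=\int_0^\infty e^{-t/6}\min\{1,\kappa(t)\}\,dt.$$
Finally, let
$$\Gamma=L+\delta+\omega,\qquad \eta=\frac{b/m+a/n}{s}.$$
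Since $|\xi_i|\le\eta$ and $V\le ab$,
$$L\le\eta,\qquad \delta\le\eta/2.\tag{3.2}$$

# 4 Main Theorems

All proofs are in the Supplementary Material. Write $d_K(A)=\sup_z|P(A\le z)-\Phi(z)|$, and let $d_W(A)$ be the Wasserstein-1 distance from the law of $A$ to $N(0,1)$. Put
$$T=(\tilde U-U)/s,\qquad k=\min\{ma(1-a),\,nb(1-b)\}.$$

**Assumption 4.1.** *(i) $F$ and $G$ are continuous; (ii) $k\ge1$; (iii) $s>0$.*

**Theorem 4.1.** *There is an absolute constant $C$ such that, under Assumption 4.1,*
$$d_K\Big(\frac{\tilde U-U}{s}\Big)+d_K\Big(\frac{\tilde U-U}{\hat s}\Big)\le C\,\Gamma.$$
*The same holds for $\hat U$, with $\eta+\omega$ in place of $\Gamma$.*

Consequently, at every level $\alpha$, the interval
$$\big[\tilde U-z_{1-\alpha/2}\,\hat s,\ \tilde U+z_{1-\alpha/2}\,\hat s\big]\tag{4.1}$$
has coverage within $2C\Gamma$ of $1-\alpha$. The next theorem bounds the error from below.

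**Theorem 4.2.** *Let Assumption 4.1 hold.*

*(i) For each $t>0$ there is $C_t$, depending only on $t$, such that $k\ge C_t$ implies*
$$\min\{1,\kappa(t)\}\le C_t\{d_K(T)+L+\delta\}.$$

*(ii) With an absolute constant $C$, $\;0\le d_W(T)-\mathbb ET\le C(L+\delta)$.*

Now let $F,G,p_0,q_0,m,n$ all vary along a sequence.

**Assumption 4.2.** *(i) $k\to\infty$; (ii) $p_0\le1-c$ and $q_0\ge c$ for some fixed $c>0$.*

This assumption concerns only the design. It allows the window to shrink to a point, and it does not restrict $m/n$.

**Theorem 4.3.** *Under Assumptions 4.1 and 4.2,*
$$T\xrightarrow{d}N(0,1)\quad\text{if and only if}\quad\Gamma\to0.$$

We return next to the fixed setting of (1), now without smoothness. Take $x_0$ as small and $y_0$ as large as possible. Let $(A_1,B_1)$ and $(A_2,B_2)$ be independent centered Gaussian vectors, with the covariance matrices of $(\varphi(X\wedge x_0),I\{X>x_0\})$ and $(\psi(Y\vee y_0),I\{Y<y_0\})$ respectively.

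**Theorem 4.4.** *Fix continuous $F,G$ and a window with $0<U<ab$. Let $N\to\infty$ through all integers, with $m/N\to\lambda\in(0,1)$.*

*(i) We have*
$$\sqrt N(\hat U-U)\xrightarrow{d}\Lambda=\frac{A_1+\ell_1(0)(B_1)_+}{\sqrt\lambda}+\frac{A_2+\ell_2(0)(B_2)_+}{\sqrt{1-\lambda}}.$$

*(ii) The following are equivalent: $\ell_1(0)=\ell_2(0)=0$; $\Lambda$ is normal; $(\hat U-U)/\hat s\xrightarrow{d}N(0,1)$.*

*(iii) For $0<\gamma\le1$,*
$$d_K\Big(\frac{\hat U-U}{s}\Big)=O(N^{-\gamma/2})\quad\text{if and only if}\quad \ell_1(t)+\ell_2(t)=O(t^\gamma)\ \text{ as }t\downarrow0.$$
*When this holds, $d_K\{(\hat U-U)/\hat s\}=O(N^{-\gamma/2})$ as well.*

Thus the limit is normal exactly when no segment of the ROC curve lies along the bottom or right edge of the window.

**Remark 4.1.** *Suppose that $F'(x_0)>0$ and that $G$ is differentiable at $x_0$. Then $\{|F-a|\le t\}$ lies within $O(t)$ of $x_0$, so $\ell_1(t)=O(t)$. The same argument applies to $\ell_2$. The assumptions of (1) therefore give $\gamma=1$, and their theorem follows, in its nondegenerate case, with error $O(N^{-1/2})$. If also $\sigma_3,\sigma_4>0$, our Theorem 4.1 gives the error $O(m^{-1/2}+n^{-1/2})$ however unbalanced the samples are.*

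Finally, consider two classifiers measured on the same subjects, with arbitrary dependence within a subject. Let $\theta$ and $\tilde\theta$ be the differences of their true and empirical areas. Define $s,\hat s,\xi_i$ from the subjectwise differences of their scores. Define $\Gamma$ as before, with $V,\ell_1,\ell_2$ each summed over the two classifiers.

**Theorem 4.5.** *If the four marginal distributions are continuous, $k\ge1$ and $s>0$, then, with an absolute constant $C$,*
$$d_K\Big(\frac{\tilde\theta-\theta}{s}\Big)+d_K\Big(\frac{\tilde\theta-\theta}{\hat s}\Big)\le C\,\Gamma.$$

# 5 Analytical Study

*Case 1: Shrinking Windows.* Suppose that, for a fixed $c>0$,
$$\sigma_3^2\ge cab^2,\qquad\sigma_4^2\ge ca^2b,\qquad\ell_1(t)\le \frac{tb}{ca},\qquad\ell_2(t)\le \frac{ta}{cb}.$$
These conditions say that the curve stays nondegenerate when the window is rescaled to the unit square. They give $\kappa(t)\le t\eta/c$ and $\eta^2\le c^{-1}\{1/(ma)+1/(nb)\}$. All errors in Theorem 4.1 are then
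$$O\big(\{m(1-q_0)\}^{-1/2}+(np_0)^{-1/2}\big).$$
This confirms the suggestion in (1) that accuracy is governed by the numbers of observations retained by the constraints.

*Case 2: A Curve Near the Corner.* Let the ROC curve be a fixed $C^1$ bijection of $(0,1)$ with positive derivative, such as a binormal curve. Let $m\asymp n$, and let $(p_0,q_0)$ vary in a compact subset of $(0,1)^2$ with $U>0$.

Both legs of the region are of order $\sqrt U$. Each score lies between zero and the length of one leg, and takes both extreme values with probability bounded away from zero. Hence
$$s\asymp\sqrt{U/N},\qquad L=O(N^{-1/2}),\qquad\delta\asymp\eta\asymp(NU)^{-1/2},\qquad\kappa(t)=O(t\eta).$$
The error is $O((NU)^{-1/2})$, and $T\xrightarrow{d}N(0,1)$ if and only if $NU\to\infty$. This is in keeping with Table 3 of (1), where the worst calibration occurs at $U\approx0.003$ and $N\le400$.

*Case 3: Optimality of the Rate.* Take $F,G$ satisfying the assumptions of (1), with $G$ supported in an interval on which $F=a/2$. Then $U=ab/2$, and $\hat U$ is a function of the binomial variable $mF_m(y_0)$. It has an atom of mass at least a constant times $m^{-1/2}$. The order $N^{-1/2}$ in Remark 4.1 therefore cannot be improved.

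# 6 Discussion

Normal inference for the two-way pAUC depends on the position of the ROC curve relative to the edges and corners of the window. Smoothness of $F$ and $G$ is not needed. Under Assumptions 4.1 and 4.2, the interval (4.1) is asymptotically valid whenever $T$ is asymptotically standard normal, so estimating the variance costs no further condition.

The necessity in Theorem 4.3 concerns centering at $U$ and scaling by $s$. For the Studentized statistic, we prove necessity only for fixed distributions. The absolute constants have not been evaluated, and the bootstrap and regression procedures of (1) are not treated.

# Supplementary Material

Section S.1 contains the lemmas, and Sections S.2–S.6 prove the five theorems in order. Unless stated otherwise, $C$ is an absolute constant that may change from line to line.

The reflection $(X,Y,a,b,m,n,x_0,y_0)\mapsto(-Y,-X,b,a,n,m,-y_0,-x_0)$ exchanges the two samples and preserves $U,\tilde U,s,\hat s$ and $\Gamma$. A quantity with subscript 2 is the reflection of the one with subscript 1. We ignore the null event on which observations are tied.

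For a statistic $A$, let $A^{(i)}$ be its value after the $i$-th observation is replaced by an independent copy, and put
$$\|A\|_*=\|A\|_2+\Big\{\sum_{i=1}^N\mathbb E(A-A^{(i)})^2\Big\}^{1/2}.$$
This norm satisfies Minkowski's integral inequality, and it does not increase when $A$ is replaced by $|A|$ or $|A|\wedge1$. By the Efron–Stein inequality,
$$\|A\|_*\le|\mathbb EA|+2\Big\{\sum_i\mathbb E(A-A^{(i)})^2\Big\}^{1/2}.\tag{S.1}$$

Let $W=\sum\xi_i$ and $\beta=\sum\mathbb E\min(\xi_i^2,|\xi_i|^3)$. Cauchy–Schwarz gives $\beta\le L\le1$. We use two published results on independent centered summands of total variance one. The first is $d_W(W)\le C\beta$ (9, Chapter 3). The second is Theorem 2.1 of (8): for any statistic $\Delta$,
$$d_K(W+\Delta)\le6.1\beta+\mathbb E|W\Delta|+\sum_i\mathbb E|\xi_i(\Delta-\Delta^{(i)})|.\tag{S.2}$$

## S.1 Key Lemmas

Put $\bar\xi_i=\xi_iI\{|\xi_i|\le1\}$. Outside an event of probability at most $L^2$, we have $\bar\xi_i=\xi_i$ for all $i$.

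**Lemma S.1.1.** *Let $T'$ and $\Theta,A,B\ge0$ be statistics. Suppose that $|T'-W|\le A$ and $|\Theta-1|\le B$ outside an event of probability $\epsilon$. Then*
$$d_K(T'/\Theta)\le C(L+\|A\|_*+\|B\|_*+\epsilon).$$

*Proof.* Let $\bar W=\sum\bar\xi_i$ and $\bar B=B\wedge1$. Outside an event of probability at most $\epsilon+L^2+2\|B\|_2$, the hypotheses hold, $W=\bar W$ and $B\le1/2$. There,
$$|T'/\Theta-W|\le\Delta:=2A+2|\bar W|\bar B.$$
It suffices to apply (S.2) to $\Delta$ and $-\Delta$. By Cauchy–Schwarz, $A$ contributes at most $C\|A\|_*$.

For the product, note that $|\bar\xi_i|\le1$, $\sum\mathbb E\bar\xi_i^2\le1$ and $\sum|\mathbb E\bar\xi_i|\le L^2$. Hence $\|\bar W\|_4\le C$ and $\|W-\bar W\|_2\le2L$, so
$$\mathbb E|W\bar W|\bar B\le\|\bar W\|_4^2\|\bar B\|_2+\|W-\bar W\|_2\|\bar W\|_2\le C(\|B\|_*+L).$$
Resampling observation $i$ changes $|\bar W|\bar B$ by at most
$$|\bar W|\,|\bar B-\bar B^{(i)}|+(|\xi_i|+|\xi_i^{(i)}|)\bar B^{(i)}.$$
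Since $|\bar W|\le1+|\bar W-\bar\xi_i|$, independence gives $\mathbb E\xi_i^2\bar W^2\le C\mathbb E\xi_i^2$. By Cauchy–Schwarz, the first terms contribute at most $C\|B\|_*$ to (S.2). Since $\xi_i$ is independent of $(\xi_i^{(i)},\bar B^{(i)})$, the second terms contribute at most $2\sum\mathbb E\xi_i^2\,\|B\|_2=2\|B\|_2$. □

Define
$$Z(y)=\begin{cases}\{F_m(y)-a\}/\tau_1,&y<x_0,\\ \{a-F_m(y)\}/\tau_1,&y\ge x_0,\end{cases}\qquad h(y)=\frac{|F(y)-a|}{\tau_1}.$$
The function $Z$ is nondecreasing on $(-\infty,x_0)$ and nonincreasing on $[x_0,\infty)$. For each $y$, we have $Z(y)=-h(y)+\sum_{i\le m}\zeta_i$, where the $\zeta_i$ are independent and centered, and
$$|\zeta_i|\le\frac1{m\tau_1}\le k^{-1/2},\qquad \Big|\sum_i\mathbb E\zeta_i^2-1\Big|\le h(y)k^{-1/2}.\tag{S.3}$$
The second bound follows from $|F(1-F)-a(1-a)|\le|F-a|$.

**Lemma S.1.2.** *We have $\tilde U-U=sW+R_1+R_2+D$, where*
$$R_1=\tau_1\int Z_+\,d\nu\ge0,\qquad D=\{(\mu_m-\mu)\otimes(\nu_n-\nu)\}\{x>y\}.$$

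*Proof.* By bilinearity, $\tilde U-U$ is the sum of $D$, the term $\int(\psi_m-\psi)\,d\nu$, and the reflection of that term. Pointwise,
$$\psi_m(y)-\psi(y)=\{F(y)-F_m(y)\}I\{y<x_0\}+\tau_1Z(y)_+.$$
Since $\varphi$ is the distribution function of $\nu$, the first term on the right integrates to $s\sum_{i\le m}\xi_i$. □

Write $R=R_1+R_2$. The next two lemmas bound this edge term from above and below.

**Lemma S.1.3.** *There is a statistic $Q_1\ge0$ with $\|Q_1\|_*\le C\omega$ such that, outside an event of probability at most $C\omega$,*
$$\frac{\tau_1}{s}\int(1+Z)I\{Z\ge0\}\,d\nu\le Q_1.$$

*Proof.* Fix $y$. For $u>0$ and centered $\zeta\le1$, we have $\mathbb Ee^{u\zeta}\le\exp\{(e^u-1-u)\mathbb E\zeta^2\}$. Taking $u=2/3$ and using (S.3),
$$\mathbb Ee^{2Z/3}\le\exp\{0.29(1+h)-2h/3\}\le Ce^{-0.37h}.\tag{S.4}$$
Independence and Jensen's inequality give $\mathbb Ee^{2(Z-\zeta_i)/3}\le\mathbb Ee^{2Z/3}$. Therefore
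$$\sum_i\mathbb E(e^{Z/3}-e^{Z^{(i)}/3})^2\le C\,\mathbb Ee^{2Z/3}\sum_i\mathbb E\zeta_i^2\le C(1+h)e^{-0.37h},$$
and so $\|e^{Z/3}\|_*\le Ce^{-h/6}$.

Let $t^*=\inf\{t\ge0:\kappa(t)>1\}\in[0,\infty]$. Then $\omega\ge6e^{-t^*/6}$. If $t^*=0$, the claim is trivial. Otherwise, set
$$Q_1=\frac{3\tau_1}{s}\int_{h<t^*}e^{Z/3}\,d\nu.$$
For every $t$, we have $(\tau_1/s)\,\nu\{h\le t,\ h<t^*\}\le\min\{1,\kappa(t)\}$. Minkowski's inequality and Fubini's theorem give
$$\|Q_1\|_*\le\frac{C\tau_1}{s}\int_{h<t^*}e^{-h/6}\,d\nu\le C\omega.$$

Since $1+z\le3e^{z/3}$, the asserted inequality can fail only if $Z(y)\ge0$ for some $y$ with $h(y)\ge t^*$. The set $\{h\ge t^*\}$ consists of at most two closed half-lines, and on each of them $Z$ is largest at the endpoint. By (S.4), the probability of failure is at most $Ce^{-t^*/3}\le C\omega$. □

**Lemma S.1.4.** *For each $t>0$ there are $k_t$ and $\pi_t>0$, depending only on $t$, such that $k\ge k_t$ implies $P\{R/s\ge\kappa(t)/4\}\ge\pi_t$.*

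*Proof.* Split the sets defining $\ell_1$ and $\ell_2$ at $x_0$ and $y_0$ respectively. One of the four resulting parts of $\kappa(t)$ is at least $\kappa(t)/4$. Suppose it is $(\tau_1/s)\nu\{y\ge x_0:h(y)\le t\}$; the other cases are the same.

If $k>t^2$, then $a\pm t\tau_1\in(0,1)$. Let $y'$ be the largest solution of $F(y')=a+t\tau_1$. On $\{Z(y')\ge1\}$ we have $Z\ge1$ throughout $[x_0,y']$, so $R_1/s\ge\kappa(t)/4$. By (S.3) and the classical Berry–Esseen theorem, the probability of this event tends to $\Phi(-1-t)$ as $k\to\infty$, uniformly in all other parameters. □

We turn to the interaction. Put
$$\chi=\varphi_n-\varphi,\qquad M(x)=\sup_{z\ge x\vee y_0}|S_{G,n}(z)-S_G(z)|,\qquad H_1=\Big(\int M^2\,d\mu_m\Big)^{1/2}.$$
The function $M$ is nonincreasing, and
$$|\chi(z)|\le M(x)\quad\text{for all }z\ge x.\tag{S.5}$$
This is immediate for $z\ge y_0$. For $z<y_0$, it follows from $0\le\chi(z)\le\chi(y_0)$.

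**Lemma S.1.5.** *We have $\|H_1\|_*\le C\sqrt{V/n}$ and $\|D\|_*\le C\sqrt{V/(mn)}$.*

*Proof. Step 1: moments.* Let $g(x)=S_G(x\vee y_0)=\nu(x,\infty)$, so that $V=\int g\,d\mu$. We first note that
$$\mathbb EM(x)^2\le Cg(x)/n.\tag{S.6}$$
For $g(x)\le1/2$, apply Doob's inequality to the martingale $\{E_n(v)-v\}/(1-v)$, $v\le g(x)$, where $E_n$ is the empirical distribution function of the uniform variables $S_G(Y_j)$. For $g(x)>1/2$, use the Dvoretzky–Kiefer–Wolfowitz inequality. By Fubini's theorem and Jensen's inequality,
$$\mathbb E\int g\,d\mu_m=\int\mathbb E\min(F_m,a)\,d\nu\le\int\min(F,a)\,d\nu=V.\tag{S.7}$$
Since the samples are independent, $\mathbb EH_1^2\le CV/n$.

*Step 2: resampling.* Replace $X_i$ by $X_i'$. By exchangeability, a mean squared difference is twice its contribution from $\{X_i<X_i'\}$. On that event, the distribution function of $\mu_m-\mu_m^{(i)}$ is
$$\big[\min\{F_m(x),a\}-\min\{F_m(x)-1/m,a\}\big]\,I\{X_i\le x<X_i'\}.$$
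It jumps to $w_i=\mu_m\{X_i\}\le1/m$ at $X_i$ and then decreases to zero. Thus resampling moves a mass $w_i$ from $X_i$ to points on its right. By (S.5) and the monotonicity of $M$,
$$|D-D^{(i)}|\le2w_iM(X_i),\qquad (H_1-H_1^{(i)})^2\le|H_1^2-(H_1^{(i)})^2|\le w_iM(X_i)^2,$$
where we used $D=\int\chi\,d(\mu_m-\mu)$. Summing over $i\le m$,
$$\sum_{i\le m}\mathbb E(D-D^{(i)})^2\le\frac8m\mathbb EH_1^2\le\frac{CV}{mn},\qquad\sum_{i\le m}\mathbb E(H_1-H_1^{(i)})^2\le2\,\mathbb EH_1^2.$$

By reflection, the bound for $D$ also holds for the $Y$-coordinates. Replacing $Y_j$ by $Y_j'$ changes $M(x)$ by at most $n^{-1}I\{Y_j\vee Y_j'>x\vee y_0\}$. The triangle inequality in $L^2(\mu_m)$ and (S.7) give $\mathbb E(H_1-H_1^{(m+j)})^2\le2V/n^2$. This proves the claim for $H_1$. By (S.1), it remains to bound $\mathbb ED$.

*Step 3: the mean of $D$.* The measure $\mathbb E\mu_m$ has density $f(F(x))$ with respect to $F$, where
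$$f(u)=\mathbb E\min\{1,(am-\mathrm{Bin}(m-1,u))_+\}.$$
The function $f$ is nonincreasing, takes values in $[0,1]$ and has integral $a$. Moreover,
$$\int_a^1f=\int_0^a(1-f)=\mathbb E\{a-F_m(x_0)\}_+\le\tau_1.$$
Since $g$ is nonincreasing, $g(x)\min\{F(x),a\}\le V$. Combining this with (S.5), (S.6) and $\mathbb ED=\int\mathbb E\chi\,d(\mathbb E\mu_m-\mu)$, we obtain
$$|\mathbb ED|\le C\sqrt{\frac Vn}\Big\{\int_0^a\frac{1-f(u)}{\sqrt u}\,du+\frac1{\sqrt a}\int_a^1f(u)\,du\Big\}.$$
The functions $1-f$ and $u^{-1/2}$ are monotone in opposite directions. Chebyshev's integral inequality therefore bounds the first integral by $2\tau_1/\sqrt a$. The expression in braces is at most $3\tau_1/\sqrt a\le3/\sqrt m$. □

**Lemma S.1.6.** *There is a statistic $B$ with $\|B\|_*\le C\Gamma$ such that $|\hat s/s-1|\le B$ outside an event of probability at most $C\Gamma$.*

*Proof.* Let $\hat\xi\in\mathbb R^N$ have entries $\varphi_n(X_i\wedge\hat x_0)/(ms)$ and $\psi_m(Y_j\vee\hat y_0)/(ns)$, centered within each sample. Its Euclidean norm is $|\hat\xi|=\hat s/s$. We pass from its first $m$ entries to those of $\xi=(\xi_i)$ in three steps.

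First, replace $\varphi_n$ by $\varphi$. Every $X_i<\hat x_0$ has $\mu_m$-mass $1/m$. By (S.5), the sample variance of $\chi(X_i\wedge\hat x_0)$ is at most
$$\frac1m\sum_{X_i<\hat x_0}\{\chi(X_i)-\chi(\hat x_0)\}^2\le4H_1^2.$$
The vector therefore moves by at most $2H_1/(s\sqrt m)$.

Second, replace $\hat x_0$ by $x_0$. If $J$ is the open interval between them, then
$$\varphi(x\wedge\hat x_0)-\varphi(x\wedge x_0)=\pm\int_JI\{x>y\}\,d\nu(y).$$
On $J$ we have $Z\ge0$. Since $m\tau_1\ge1$, the sample variance of $I\{X_i>y\}$ there is
$$F_m(1-F_m)\le a(1-a)+\tau_1Z\le m\tau_1^2(1+Z).$$
By Minkowski's inequality, the vector moves by at most $Q_1$ outside the exceptional event of Lemma S.1.3.

Third, replace the sample mean by the population mean. The vector moves by $|W_1|/\sqrt m$, where $W_1=\sum_{i\le m}\xi_i$ and $\|W_1\|_*\le C$.

Treat the second sample by reflection, and use $\big||\xi|-1\big|\le\big||\xi|^2-1\big|$. We may take
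$$B=\frac{2H_1}{s\sqrt m}+\frac{2H_2}{s\sqrt n}+Q_1+Q_2+\frac{|W_1|}{\sqrt m}+\frac{|W_2|}{\sqrt n}+\Big|\sum_i\bar\xi_i^2-1\Big|.$$
By (S.1), the last term has norm at most $CL$. Lemmas S.1.3 and S.1.5 then give $\|B\|_*\le C(\Gamma+m^{-1/2}+n^{-1/2})$.

It remains to show that $m^{-1/2}\le C(L+\delta)$; reflection gives the same for $n$. We have
$$\sigma_4^2\le\int\{\psi(y_0)-\psi\}^2\,d\nu\le\int(a-\psi)\,d\nu=V.\tag{S.8}$$
If $\sigma_4^2/n\ge s^2/2$, this gives $\delta^2\ge1/(2m)$. Otherwise, $1/(2m)\le\mathbb E\xi_1^2\le1$. Jensen's inequality for the convex increasing function $x^2/(1+x)\le\min(x,x^2)$ then gives $L^2\ge1/(8m)$. □

**Lemma S.1.7.** *Let Assumptions 4.1 and 4.2 hold along a sequence with $\delta\ge\delta_0>0$. Then $\liminf P(\tilde U\in\{0,ab\})>0$.*

*Proof.* Constants here may depend on $c$ and $\delta_0$. Since $s>0$, we have $y_0<x_0$, and $V>0$ by (S.8) and its reflection. Put $u_0=F(y_0)\le a$ and $v_0=S_G(x_0)\le b$.

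The variable $\varphi(x_0)-\varphi(X\wedge x_0)=\{g(X)-v_0\}_+$ vanishes with probability at least $1-a\ge c$. For any variable $A$, Cauchy–Schwarz gives $\operatorname{Var}A\ge P(A=0)\,\mathbb EA^2$. Hence
$$\sigma_3^2\ge c\int(g-v_0)^2\,d\mu=2c\iint_{x<y}\{S_G(y)-v_0\}_+\,d\mu(x)\,d\nu(y).\tag{S.9}$$
Combine this with its reflection and with $n\sigma_3^2+m\sigma_4^2=V/\delta^2$. For $K=1/(2c\delta_0^2)$, we get
$$\iint_{x<y}\big[n\{S_G(y)-v_0\}_++m\{F(x)-u_0\}_+\big]\,d\mu(x)\,d\nu(y)\le KV.$$
The region $\{x<y\}$ has mass $V$. By Markov's inequality, at least half of this mass lies where $F(x)\le u_0+2K/m$ and $S_G(y)\le v_0+2K/n$. Therefore
$$mnV\le2(mu_0+2K)(nv_0+2K).\tag{S.10}$$

Suppose first that $mu_0\ge1$. Since $nb\ge1$, (S.10) gives $V\le Cu_0b$. We have $g=b$ on $(-\infty,y_0]$, a set of $\mu$-mass $u_0$, so (S.9) gives
$$cnu_0(b-v_0)^2\le n\sigma_3^2\le V/\delta_0^2\le Cu_0b.$$
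As $1-b\ge c$, it follows that $0\le b-v_0\le C\tau_2$. Since $k\to\infty$, the central limit theorem shows that the independent events $\{S_{G,n}(x_0)\ge b\}$ and $\{F_m(x_0)\ge a\}$ have probabilities bounded away from zero. On their intersection, $\nu_n$ is carried by $(x_0,\infty)$ and $\mu_m$ by $(-\infty,x_0]$, so $\tilde U=0$. The case $nv_0\ge1$ follows by reflection.

In the remaining case, (S.10) gives $mnV<r^2$ with $r=2(1+2K)$. Eventually $r<\min(am,bn)$. Choose $x',y'$ with $F(x')=r/m$ and $S_G(y')=r/n$. If $x'\le y'$, the region $\{x<y\}$ would contain a rectangle of mass $r^2/(mn)>V$. Hence $y'<x'$. With probability $(1-r/m)^m(1-r/n)^n\to e^{-2r}$, every $X_i$ exceeds $x'$ and every $Y_j$ is at most $y'$. On this event, $\tilde U=ab$. □

## S.2 Proof of Theorem 4.1

By Lemmas S.1.2 and S.1.3, outside an event of probability at most $C\omega$,
$$|T-W|\le A:=Q_1+Q_2+|D|/s.$$
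Lemmas S.1.3 and S.1.5 give $\|A\|_*\le C(\omega+\delta)$. Apply Lemma S.1.1, first with $\Theta=1$, and then with $\Theta=\hat s/s$ and $B$ from Lemma S.1.6. For $\hat U$, add the constant $2\eta$ to $A$, as (3.1) permits, and use (3.2). ∎

## S.3 Proof of Theorem 4.2

(i) We may assume $\delta\le1$. Put $W'=W+D/s$, so that $T=W'+R/s$. Lemmas S.1.1 and S.1.5 give $d_K(W')\le C(L+\delta)$ and $\|W'\|_2\le C$. Since $R\ge0$, for every $z$,
$$P(W'\le z<W'+R/s)=P(W'\le z)-P(T\le z)\le d_K(T)+C(L+\delta).$$
Choose $r$, depending only on $t$, with $P(|W'|>r)\le\pi_t/2$. Integrate over $z\in[-r,r+1]$. For $k\ge k_t$, Lemma S.1.4 gives
$$\frac{\pi_t}2\min\{1,\kappa(t)/4\}\le\mathbb E\big[\min(1,R/s)\,I\{|W'|\le r\}\big]\le(2r+1)\{d_K(T)+C(L+\delta)\}.$$

(ii) The identity function is 1-Lipschitz, so $d_W(T)\ge\mathbb ET$. In the other direction, $R\ge0$ and $\mathbb EW=0$ give
$$d_W(T)\le d_W(W)+\frac{\mathbb ER+\mathbb E|D|}s\le CL+\mathbb ET+\frac{2\,\mathbb E|D|}s.$$
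Lemma S.1.5 bounds the last term by $C\delta$. ∎

## S.4 Proof of Theorem 4.3

Sufficiency follows from Theorem 4.1. Conversely, suppose that $T\xrightarrow{d}N(0,1)$. Then the mass of the largest atom of $\tilde U$ tends to zero. Lemma S.1.7, applied to subsequences, shows that $\delta\to0$. By Lemma S.1.5, $T-W=R/s+o_p(1)$.

The pair $(W,T)$ is tight. Let $(W_\infty,T_\infty)$ be any subsequential limit. Since $R\ge0$, we have $T_\infty\ge W_\infty$. Since $\mathbb EW^2=1$, uniform integrability gives $\mathbb EW_\infty=0=\mathbb ET_\infty$. Hence $T_\infty=W_\infty$ almost surely. It follows that
$$R/s\xrightarrow{p}0,\qquad W\xrightarrow{d}N(0,1).$$

By Lemma S.1.4, the first limit forces $\kappa(t)\to0$ for every $t>0$. Dominated convergence gives $\omega\to0$. Since $\max_i\mathbb E\xi_i^2\le1/\min(m,n)\to0$, the second limit implies Lindeberg's condition by Feller's converse theorem. Finally, for every $\epsilon>0$,
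$$L^2\le\epsilon^2+\sum_i\mathbb E\xi_i^2I\{|\xi_i|>\epsilon\},$$
so $L\to0$. ∎

## S.5 Proof of Theorem 4.4

For $r=1,2$, write $A_r=c_rB_r+A_r'$ with $A_r'$ independent of $B_r$. Then
$$\operatorname{Var}A_1'=a\operatorname{Var}\{\varphi(X)\mid X\le x_0\},\qquad\operatorname{Var}A_2'=b\operatorname{Var}\{\psi(Y)\mid Y\ge y_0\}.$$
These variances cannot both vanish. If the first is zero, the continuous monotone function $\varphi$ is constant on the convex hull of the support of $\mu$. This hull is then $\nu$-null, so $\psi\in\{0,a\}$ $\nu$-almost everywhere. If the second is also zero, then $U=\int\psi\,d\nu\in\{0,ab\}$, which is excluded. In particular, $s\asymp N^{-1/2}$, and $L,\delta,\eta$ are $O(N^{-1/2})$.

(i) The set $\{F=a\}$ is an interval starting at $x_0$, on which $F_m=F_m(x_0)$ almost surely. Hence
$$R_1=\ell_1(0)\{a-F_m(x_0)\}_++\tau_1\int_{F\ne a}Z_+\,d\nu.$$
By (S.4) and dominated convergence, the last term has expectation $o(\tau_1)$. The same argument applies to $R_2$. Also, $D$ and $\hat U-\tilde U$ are $O_p(1/N)$. The claim follows from Lemma S.1.2, the multivariate central limit theorem and the continuous mapping theorem.

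(ii) If $\ell_1(0)=\ell_2(0)=0$, then $\Lambda$ is normal. Moreover, $\ell_r(t)\downarrow0$ as $t\downarrow0$, so $\kappa(t)\to0$ for each $t$ and $\omega\to0$. Theorem 4.1 gives the Studentized limit.

Now suppose that $\ell_r(0)>0$ for some $r$. The variable $c_rB_r+\ell_r(0)(B_r)_+$ is neither normal nor constant. Indeed, if its two slopes have the same strict sign, its density jumps at zero. Otherwise it is nonconstant and bounded on one side. A multiple of it is an independent summand of $\Lambda$, so $\Lambda$ is not normal by Cramér's decomposition theorem.

Given $(B_1,B_2)$, the variable $\Lambda$ is a nondegenerate normal. It is obtained from a centered Gaussian variable by adding a nonnegative function of $(B_1,B_2)$ that is positive with positive probability. Therefore
$$P\{(\hat U-U)/\hat s\le0\}=P(\hat U\le U)\to P(\Lambda\le0)<1/2.$$

(iii) Constants here may depend on $F$, $G$, the window and $\lambda$. If $\ell_1(t)+\ell_2(t)=O(t^\gamma)$ near zero, the bound extends to all $t>0$ because $\ell_r\le1$. Then $\kappa(t)\le Ct^\gamma N^{-\gamma/2}$, so $\omega=O(N^{-\gamma/2})$. Theorem 4.1 gives both rates.

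Conversely, assume the stated rate. By (3.1), it also holds for $T$. Theorem 4.2(i) with $t=1$ gives $\ell_r(\tau_r)=O(N^{-\gamma/2})$ for $r=1,2$. Since $\tau_r\asymp N^{-1/2}$, $N$ runs through all large integers and $\ell_r$ is monotone, we obtain $\ell_r(t)=O(t^\gamma)$. ∎

## S.6 Proof of Theorem 4.5

Treat each subject's pair of outputs as one observation. This does not change $\|\cdot\|_*$ for a statistic that depends on one classifier only. Lemmas S.1.2, S.1.3 and S.1.5, and the three vector comparisons in Lemma S.1.6, hold with any positive constant in the role of $s$. Apply them to each classifier with the $s$ of the difference, and add the bounds.

The vector $\xi$ of differenced scores has independent centered entries of total variance one, so Lemma S.1.1 applies to it. The rest of Lemma S.1.6 holds with (S.8) replaced by $\sigma_4^2\le2V$, which follows from (S.8) for each classifier. The argument of Section S.2 now gives both bounds. ∎
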